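# Iterative Approximate Cross-Validation in High Dimensions and without Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative approximate cross-validation (IACV), due to Luo, Ren and Barber, tracks the $n$ leave-one-out runs of a first-order algorithm using derivatives computed on the full-data run. Its $O(1/n^2)$ guarantee needs a well-conditioned Hessian, and it does not give consistency when the dimension $p$ is proportional to $n$. We remove both restrictions without changing the method. We first prove a deterministic bound that needs no lower bound on curvature and contains the original theorem up to a constant. For generalized linear models with Gaussian covariates, under the original curvature condition, we then bound the errors in both the iterates and the cross-validation loss by $p/n^2$, up to logarithms, for all $p=O(n)$. This rate is optimal for the iterates. For unregularized logistic regression on separable data, where no minimizer exists, we show that IACV stays accurate for $\exp(p^{c})$ iterations. Finally, we find the sharp dependence on the step size for stochastic gradient descent, answering a question of Luo, Ren and Barber.

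## 1 Introduction

Leave-one-out cross-validation (CV) is a natural way to decide when to stop a training algorithm, but it requires $n$ additional training runs. Most fast approximations start from the exact empirical risk minimizer, so they do not describe intermediate iterates.

**Background: approximate CV along a trajectory.** Luo, Ren and Barber (2023), henceforth LRB, introduced IACV for gradient descent (GD), stochastic gradient descent (SGD) and proximal gradient descent (ProxGD). Their main theorem assumes that the leave-one-out Hessians are $n\gamma$-Lipschitz and at least $n\lambda_0 I$ along the trajectory, and that individual gradients have norm at most $\eta$. It bounds the error in each leave-one-out iterate by a quantity of order
$$\frac{\gamma\eta^2}{\lambda_0^3n^2}.\tag{1}$$
Their bound on the error in the CV loss has one more factor of the gradient norm.

**The challenge: dimension and curvature.** The constants in (1) grow with $p$. For logistic regression with standard Gaussian covariates, $\eta\asymp\sqrt p$ and $\gamma\gtrsim1+p^{3/2}/n$, so the CV bound does not vanish when $p\asymp n$. The bound is also void when $\lambda_0=0$. This excludes unregularized models with $p>n$, for which early stopping is especially relevant.

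**Our contribution: guarantees in both regimes.** We ask the following.

> Does IACV remain accurate over long runs when the dimension is large and the objective has little or no curvature?

We show that it does. The table gives the order of the CV error bounds for GD on Gaussian logistic regression. They hold simultaneously over $T$ steps of size $\asymp1/n$, and $L=\log(nT)$.

| Setting | LRB | This paper |
|---|---|---|
| $\lambda_0\asymp1$, $\log n\le p=O(n)$ | $p^{3/2}/n^2+p^3/n^3$ at best | $Lp/n^2$ |
| $\lambda_0=0$, $p\asymp n$ | none | $LT^5/n$ |
| no penalty, constant margin, $p\asymp n$ | none | $L^{19}/n$ |

Our main result is Theorem 2. Its proof uses the fact that a direction in which the Hessian changes is also a direction in which the algorithm contracts. Linearization errors can therefore be charged against the contraction, and they do not compound over time.

### 1.1 Additional Related Literature

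At the exact minimizer, Rad and Maleki (2020) bound the CV error of the one-step Newton approximation by $\mathrm{polylog}(n)/\sqrt n$ when $p\asymp n$, under a curvature condition. Bellec (2026) and Lin et al. (2026) treat nonsmooth penalties, and Park and Lee (2026) use a one-step approximation for inference in penalized logistic models. Rubinstein and Hopkins (2026) show that the Newton step has parameter error $\widetilde\Theta(p/n^2)$ for Gaussian logistic regression with $p\ll\sqrt n$. We obtain this rate along the trajectory and up to $p\asymp n$.

Bellec and Tan (2024), Tan and Bellec (2024) and Han and Xu (2024) estimate the population risk of iterates when $p\asymp n$. Their target differs from ours, and they allow nonsmooth penalties or nonconvex losses. Their constants grow with $T$; Tan and Bellec report growth of order $T^T$. Patil et al. (2024) analyze exact leave-one-out CV along GD for least squares. Linearized trajectories similar to IACV appear in Hara et al. (2019) and Qiao et al. (2025).

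We borrow several ideas. Controlling the third derivative by the second is due to Bach (2010). Bounding the effect of a data point by its accumulated gradients follows Hardt et al. (2016). Expanding around the leave-one-out fit to gain independence appears in El Karoui et al. (2013) and Rad and Maleki (2020), and Ma et al. (2020) use leave-one-out runs to prove incoherence along GD. The bound on the growth of the iterates for separable data follows Ji and Telgarsky (2018).

## 2 Framework

We use the setting of LRB. For data $Z_1,\dots,Z_n$ with $n\ge2$ and a subset $S\subseteq[n]$, let
$$g(\mathcal Z_S;\theta)=\sum_{j\in S}\ell(Z_j;\theta)+\pi(\theta),\qquad\theta\in\mathbb R^p,$$
where $\ell$ and $\pi$ are twice continuously differentiable in $\theta$. Let $h$ be a closed proper convex function, and let $\operatorname{prox}_t$ be the proximal map of $\alpha_th$. Given batches $S_t$ and step sizes $\alpha_t>0$, the full-data run is
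$$\hat\theta^{(t)}=\operatorname{prox}_t\big(\hat\theta^{(t-1)}-\alpha_t\nabla g(\mathcal Z_{S_t};\hat\theta^{(t-1)})\big).$$
GD is the case $h=0$, $S_t=[n]$. The leave-one-out run $\hat\theta^{(t)}_{-i}$ uses $S_t\setminus i$ in place of $S_t$. Writing $A_{i,t}=\alpha_t\nabla^2g(\mathcal Z_{S_t\setminus i};\hat\theta^{(t-1)})$, IACV approximates this run by
$$\tilde\theta^{(t)}_{-i}=\operatorname{prox}_t\Big(\tilde\theta^{(t-1)}_{-i}-\alpha_t\nabla g(\mathcal Z_{S_t\setminus i};\hat\theta^{(t-1)})-A_{i,t}\big(\tilde\theta^{(t-1)}_{-i}-\hat\theta^{(t-1)}\big)\Big).$$
All runs start from the same point. The two error measures are
$$\mathrm{Err}^{(t)}_{\rm approx}=\frac1n\sum_i\|\tilde\theta^{(t)}_{-i}-\hat\theta^{(t)}_{-i}\|,\qquad \mathrm{Err}^{(t)}_{\rm CV}=\Big|\frac1n\sum_i\big(\ell(Z_i;\tilde\theta^{(t)}_{-i})-\ell(Z_i;\hat\theta^{(t)}_{-i})\big)\Big|.$$
Here $\|\cdot\|$ is the Euclidean or operator norm. We write $\|a\|_A^2=a^\top Aa$, and $\pm M\preceq A$ means $-A\preceq M\preceq A$.

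## 3 Accuracy Guarantees

### 3.1 Guarantees for General Losses

We begin with two conditions on the Hessian.

**Assumption 1.** There are $m_t\in[0,1]$ such that $m_tI\preceq A_{i,t}\preceq I$ for all $i,t$.

The choice $m_t=0$ is allowed.

**Assumption 2.** There is $\kappa>0$ such that, for all $i,t$ and $\|d\|\le1/\kappa$,
$$\pm\big(\alpha_t\nabla^2g(\mathcal Z_{S_t\setminus i};\hat\theta^{(t-1)}+d)-A_{i,t}\big)\preceq\kappa\|d\|A_{i,t}.$$

Given numbers $\eta_{i,t}\ge\|\nabla\ell(Z_i;\hat\theta^{(t-1)})\|$, define the *accumulated gradient* of point $i$ and its running maximum by
$$B_{i,0}=0,\qquad B_{i,t}=(1-m_t/4)B_{i,t-1}+\alpha_t\mathbf 1\{i\in S_t\}\eta_{i,t},\qquad b_{i,t}=\max_{s\le t}B_{i,s}.$$
These quantities can be computed from the full-data run. If $S_t=[n]$, $\eta_{i,t}\le\eta_i$ and $m_t=n\alpha_t\lambda_0$ with $\lambda_0\ge0$, induction gives
$$b_{i,t}\le\frac{\eta_i\tau_t}{n},\qquad\text{where }\ \tau_t=\min\Big\{n\sum_{s\le t}\alpha_s,\ \frac4{\lambda_0}\Big\}.\tag{2}$$

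**Theorem 1 (Approximation Error without Strong Convexity).** *Under Assumptions 1 and 2, for every $i,t$ with $\kappa b_{i,t}\le1$,*
$$\|\hat\theta^{(t)}-\hat\theta^{(t)}_{-i}\|\le B_{i,t}\qquad\text{and}\qquad\|\tilde\theta^{(t)}_{-i}-\hat\theta^{(t)}_{-i}\|\le\kappa B_{i,t}^2 .$$

This contains the GD and ProxGD theorems of LRB (their Theorems 1 and 6) up to a factor of 16. Their hypotheses give $\kappa=\gamma/\lambda_0$ and include $4\eta_i/n\le2\lambda_0-\gamma$. By (2), $\kappa b_{i,t}\le\gamma(2\lambda_0-\gamma)/\lambda_0^2\le1$, and our bound is at most $16\gamma\eta_i^2/(\lambda_0^3n^2)$.

For logistic regression with $\|X_j\|\le R$, a ridge term $\pi$ (possibly zero) and any convex $h$, Assumption 2 holds with $\kappa=2R$. The full-batch bound is then $2R^3\tau_t^2/n^2$. Thus the factor $\lambda_0^{-3}$ in (1) improves to $\lambda_0^{-2}$, and the bound remains finite at $\lambda_0=0$.

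### 3.2 Guarantees in High Dimensions

The constant $\kappa=2R$ still grows like $\sqrt p$. A second factor $\sqrt p$ is lost in passing from parameters to predictions. For generalized linear models with random covariates, we remove both.

**Assumption 3.** We have $h=0$, $\pi(\theta)=\frac\lambda2\|\theta\|^2$ with $\lambda\ge0$, and $\ell(Z_j;\theta)=\phi(Y_j,X_j^\top\theta)$. Each $\phi(y,\cdot)$ is $C^4$ and satisfies $0\le\phi''\le1$, $|\phi'''|\le\phi''$ and $|\phi''''|\le\phi''$.

**Assumption 4.** The $Z_j=(X_j,Y_j)$ are independent. For every odd 1-Lipschitz $\psi:\mathbb R^p\to\mathbb R$ and every $s>0$,
$$\mathbb P(|\psi(X_j)|>\sigma s)\le2e^{-s^2/2}.$$
The starting point, the batches, and the numbers $\alpha_t,m_t$ are nonrandom.

Fix $T\ge1$, $R>0$ and $\delta\in(0,1)$, and set
$$\sigma_*=\sigma\sqrt{2\log(6n^2T^3/\delta)},\qquad\eta_{i,t}=R\,|\phi'(Y_i,X_i^\top\hat\theta^{(t-1)})|.$$
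Let $\mathcal D$ be the event that $\max_j\|X_j\|\le R$ and that, for all $t\le T$, Assumption 1 holds and
$$\alpha_t\Big(\Big\|\sum_{j\in S_t}X_jX_j^\top\Big\|+\lambda\Big)\le1.$$

**Theorem 2 (Approximation and Prediction Error in High Dimensions).** *Under Assumptions 3 and 4, there is an event $\mathcal E$ of probability at least $1-\delta$ such that the following holds on $\mathcal E\cap\mathcal D$. For every $i\in[n]$ and $t\le T$ for which $b=b_{i,t}$ satisfies $\sigma_*b(1+3Rb)\le2/5$,*
$$\|\tilde\theta^{(t)}_{-i}-\hat\theta^{(t)}_{-i}\|\le3\sigma_*b^2(1+3Rb)$$
*and*
$$\big|X_i^\top(\tilde\theta^{(t)}_{-i}-\hat\theta^{(t)}_{-i})\big|\le11\sigma_*^2b^2(1+3Rb)^3.$$

When $Rb=O(1)$, the two bounds agree up to logarithms, although $\|X_i\|$ may be of order $\sqrt n$. Combining the theorem with (2) gives explicit rates. Recall that $L=\log(nT)$.

**Corollary 1 (Errors of IACV for GD).** *There are absolute constants $c,C>0$ with the following property. Suppose Assumptions 3 and 4 hold, $|\phi'|\le1$, $X_j\sim N(0,\Sigma)$ with $\|\Sigma\|\le1$, and $p\ge\log n$. Run GD with $\alpha_t\le1/(4(\sqrt n+\sqrt p)^2+\lambda)$, and fix $\lambda_0\ge0$. With probability at least $1-3/n$, if $A_{i,t}\succeq n\alpha_t\lambda_0I$ for all $i$ and $t\le T$, then*
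$$\mathrm{Err}^{(t)}_{\rm approx}\le C\sqrt L\,\tau_t^2\Big(1+\frac{\tau_tp}n\Big)\frac p{n^2},\qquad\mathrm{Err}^{(t)}_{\rm CV}\le CL\,\tau_t^2\Big(1+\frac{\tau_tp}n\Big)^3\frac p{n^2}$$
*for every $t\le T$ with $\tau_t(1+\tau_tp/n)\sqrt{pL}\le cn$.*

The curvature hypothesis always holds with $\lambda_0=\lambda/n$. If $\lambda_0\asymp1$, as in LRB, then $\tau_t=O(1)$ for all $t$, which gives the first row of the table. Taking $\lambda_0=0$ gives the second row.

For comparison, consider the constant $\gamma$ of LRB for logistic regression with $\Sigma=I$. At a point $\theta$, in the direction $\theta/\|\theta\|$, all terms of the third derivative have the same sign. Taking $\theta$ to be a fixed unit vector shows that $\gamma\gtrsim1$. Taking $\theta=X_k/\|X_k\|^2$ shows that $n\gamma\gtrsim\|X_k\|^3\asymp p^{3/2}$. This accounts for the LRB column.

The rate for the iterates cannot be improved beyond logarithms.

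**Proposition 1 (Lower Bound).** *For $\log n\le p\le n$, there is an instance of Corollary 1 with $\tau_2\le1$ in which $\mathrm{Err}^{(2)}_{\rm approx}\ge c\,p/(n^2\log^3n)$ with probability tending to one as $n\to\infty$.*

**Which problems meet these conditions?** Assumption 3 covers the logistic and squared losses, and suitably scaled log-cosh and pseudo-Huber losses. By Gaussian concentration, Assumption 4 holds for $X_j\sim N(0,\Sigma)$ with $\|\Sigma\|\le\sigma^2$. It places no restriction on the law of $Y_j$ given $X_j$. The first bound of Theorem 2 uses only linear $\psi$, so it holds for all sub-Gaussian covariates. Random batches drawn independently of the data are covered by conditioning on them, whatever their size.

### 3.3 Guarantees for Separable Logistic Regression

When $\lambda_0=0$, the bound (2) grows linearly with training time. On separable data, every accumulated gradient is in fact only polylogarithmic in $T$. We say the data have *margin* $\mu>0$ if some unit vector $\bar\theta$ satisfies $Y_jX_j^\top\bar\theta\ge\mu$ for all $j$.

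**Theorem 3 (CV Error on Separable Data).** *In Theorem 2, take $\phi(y,z)=\log(1+e^{-yz})$ with $y=\pm1$, and let $\lambda=0$, $m_t=0$ and $\hat\theta^{(0)}=0$. On $\mathcal E\cap\mathcal D$, if the data have margin $\mu$, then for all $i$,*
$$b_{i,T}\le\frac{36R}{\|X_i\|^2}\log^2(eT)\Big(1+\frac{\sigma_*}\mu\Big)^3 .$$
*Suppose also that $\delta=1/n$ and that $\sigma$, $1/\mu$, $R^2/p$ and $\max_ip/\|X_i\|^2$ are at most $C_0$. Then, for constants $c,C>0$ depending only on $C_0$,*
$$\max_{t\le T}\mathrm{Err}^{(t)}_{\rm CV}\le\frac{CL^{19}}p\qquad\text{whenever }L^{19}\le cp.$$

For example, let $X_j\sim N(0,I_p)$ with $p\ge2n$, and let the labels be arbitrary. With probability tending to one, the smallest singular value of the design matrix is at least $0.3\sqrt n$. The minimum-norm interpolant of the labels then gives margin $0.3$. With the step sizes of Corollary 1, IACV is therefore uniformly consistent for exact leave-one-out CV whenever $\log T=o(p^{1/19})$. In this example every Hessian is singular and the objective has no minimizer, so the Newton-step approximation is undefined.

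### 3.4 Guarantees for SGD

We return to general losses and fixed data, with $h=0$. Each index enters each batch independently with probability $K/n$. LRB prove an error bound of order $1/(nK)$ under a reverse Jensen assumption on the iterates, and they ask whether order $1/n^2$ holds at large $t$. The answer depends on the step sizes.

**Assumption 5.** There are $\lambda_0,\gamma,\eta_i>0$ such that $m_t:=\alpha_tK\lambda_0\le1$ and $\|\nabla\ell(Z_i;\cdot)\|\le\eta_i$. For a random batch $S$ and all $i,t,\theta,\theta',a$,
$$\mathbb E\|(I-\alpha_t\nabla^2g(\mathcal Z_{S\setminus i};\theta))a\|^2\le(1-m_t)^2\|a\|^2,$$
$$\mathbb E\|(\nabla^2g(\mathcal Z_{S\setminus i};\theta)-\nabla^2g(\mathcal Z_{S\setminus i};\theta'))a\|\le\gamma K\|\theta-\theta'\|\|a\|.$$

These are uniform versions of the conditions of LRB, with contraction required in mean square. No reverse Jensen inequality is assumed. Define averaged step sizes by $\alpha'_0=\bar\alpha_0=0$ and
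$$\alpha'_t=(1-m_t)\alpha'_{t-1}+m_t\alpha_t,\qquad\bar\alpha_t=(1-m_t)\bar\alpha_{t-1}+m_t\alpha'_{t-1}.$$

**Theorem 4 (Approximation Error for SGD).** *Under Assumption 5, for all $i,t$,*
$$\mathbb E\|\tilde\theta^{(t)}_{-i}-\hat\theta^{(t)}_{-i}\|\le\frac{\gamma\eta_i^2}{\lambda_0^3n^2}+\frac{\gamma\eta_i^2\bar\alpha_t}{2\lambda_0^2n}.$$
*Conversely, for any $1\le K\le n$ and any constant step size $\alpha\le1/(2K)$, there is an instance with $\lambda_0=\gamma=\eta_i=1$ in which*
$$\liminf_{t\to\infty}\mathbb E\|\tilde\theta^{(t)}_{-1}-\hat\theta^{(t)}_{-1}\|\ge\frac1{16}\Big(\frac1{n^2}+\Big(1-\frac Kn\Big)\frac\alpha n\Big).$$

If $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$, then $\bar\alpha_t\to0$, and the error is eventually $O(1/n^2)$ for every batch size. If $\alpha=1/(2K)$, the order $1/(nK)$ can persist forever.

## 4 Conclusion and Discussions

IACV is accurate in proportional dimension and without strong convexity. For generalized linear models, a full-batch IACV step costs $O(np^2)$, against $O(n^2p)$ for exact leave-one-out CV. Our guarantees therefore cover the whole range of dimensions in which the method saves computation. For $p>n$ they establish accuracy, but a saving would require a different implementation.

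Several questions remain. Nonsmooth penalties are covered by Theorem 1 but not by Theorem 2. Proposition 1 concerns the iterates, and we have not proved a matching lower bound for the CV error. We have also made no attempt to optimize the powers of $\tau_t$ and $L$.

## References

- Bach, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Stat.* 4.
- Bellec, P. C. (2026). Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference II: General convex penalties. arXiv:2611.21877.
- Bellec, P. C. and Tan, K. (2024). Uncertainty quantification for iterative algorithms in linear models with application to early stopping. arXiv:2404.17856.
- Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I.
- El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *PNAS* 110.
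- Han, Q. and Xu, X. (2024). Gradient descent inference in empirical risk minimization. arXiv:2412.09498.
- Hara, S., Nitanda, A. and Maehara, T. (2019). Data cleansing for models trained with SGD. *NeurIPS*.
- Hardt, M., Recht, B. and Singer, Y. (2016). Train faster, generalize better: Stability of stochastic gradient descent. *ICML*.
- Ji, Z. and Telgarsky, M. (2018). Risk and parameter convergence of logistic regression. arXiv:1803.07300.
- Lin, H., Liu, S., Maleki, A., et al. (2026). On the accuracy of approximate leave-one-out with blockwise nonsmooth regularization in high-dimensions. arXiv:2610.27502.
- Luo, Y., Ren, Z. and Barber, R. F. (2023). Iterative approximate cross-validation. *ICML*. arXiv:2303.02732.
- Ma, C., Wang, K., Chi, Y. and Chen, Y. (2020). Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.* 20.
- Park, S. and Lee, E. R. (2026). Single-fit inference for the realized prediction error of a logistic model with many predictors. arXiv:2611.25395.
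- Patil, P., Wu, Y. and Tibshirani, R. J. (2024). Failures and successes of cross-validation for early-stopped gradient descent. *AISTATS*.
- Qiao, X., Zhang, M., Tang, M. and Wei, E. (2025). Hessian-free online certified unlearning. *ICLR*.
- Rad, K. R. and Maleki, A. (2020). A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. *J. R. Stat. Soc. B* 82.
- Rubinstein, I. and Hopkins, S. B. (2026). On the accuracy of Newton step and influence function data attributions. *ICML*. arXiv:2512.12572.
- Tan, K. and Bellec, P. C. (2024). Estimating generalization performance along the trajectory of proximal SGD in robust regression. arXiv:2410.02629.

## Appendix A: Proofs

### A.1 Notation and two lemmas

Fix $i$ and drop it from the notation. Write
$$\theta_t=\hat\theta^{(t)},\qquad u_t=\hat\theta^{(t)}_{-i},\qquad\Delta_t=u_t-\theta_t,\qquad e_t=\tilde\theta^{(t)}_{-i}-u_t.$$
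Let $H_t(a)=\alpha_t\nabla^2g(\mathcal Z_{S_t\setminus i};a)$, and let $H_t[a,a']$ be its average over the segment from $a$ to $a'$. Set
$$A_t=H_t(\theta_{t-1}),\qquad A'_t=H_t(u_{t-1}),\qquad\bar A_t=H_t[\theta_{t-1},u_{t-1}],$$
and $\xi_t=\alpha_t\mathbf 1\{i\in S_t\}\nabla\ell(Z_i;\theta_{t-1})$. When $h=0$, subtracting the update rules gives
$$\Delta_t=(I-\bar A_t)\Delta_{t-1}+\xi_t,\qquad e_t=(I-A_t)e_{t-1}+(\bar A_t-A_t)\Delta_{t-1}.\tag{3}$$
For general $h$, the proximal map is nonexpansive, so the norm of each left side is at most the norm of the corresponding right side.

Put $\Pi_{t,s}=\prod_{r=s+1}^t(1-m_r/4)$, so that $\sum_{s\le t}\Pi_{t,s}\|\xi_s\|\le B_t$. For symmetric $M$, $A\succeq0$ and $\omega\ge0$, polarization and rescaling give
$$\pm M\preceq\omega A\quad\Longrightarrow\quad|q^\top Ma|\le\omega\|q\|_A\|a\|_A\ \text{ for all }q,a.\tag{4}$$

**Lemma 1.** *Suppose $0\preceq C\preceq I$ and $|q^\top y|\le\varepsilon\|q\|_C$ for all $q$. Then $\|(I-C)a+y\|^2\le\|a\|^2-\|a\|_C^2+\varepsilon^2$ for all $a$.*

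*Proof.* For a unit vector $q$, two applications of Cauchy–Schwarz give
$$q^\top((I-C)a+y)\le\|q\|_{I-C}\|a\|_{I-C}+\varepsilon\|q\|_C\le(\|a\|_{I-C}^2+\varepsilon^2)^{1/2}.\qquad\square$$

For a sequence $w=(w_s)$ with $w_0=0$, define
$$D_t(w)=\sum_{s=1}^t\Pi_{t,s}^2\|w_{s-1}\|^2_{A_s},\qquad N_t(w)=\big(\|w_t\|^2+\tfrac16D_t(w)\big)^{1/2}.$$
Then $N_t$ is a seminorm and $\|w_t\|\le N_t(w)$.

**Lemma 2.** *Suppose $m_sI\preceq A_s$ and $\frac23A_s\preceq C_s\preceq I$ for $s\le t$. Let $w,f$ be sequences starting at zero.*

*(a) If $w_s=(I-C_s)w_{s-1}+\xi_s$ for $s\le t$, then $N_t(w)\le B_t$.*

*(b) For any $w$, if $f_s=(I-C_s)f_{s-1}+M_sw_{s-1}$ with $\pm M_s\preceq\omega A_s$ for $s\le t$, then $N_t(f)\le3\omega N_t(w)$.*

*Proof.* For every vector $a$,
$$\|a\|^2-\|a\|^2_{C_s}+\tfrac16\|a\|^2_{A_s}\le(1-m_s/2)\|a\|^2\le(1-m_s/4)^2\|a\|^2.\tag{5}$$
In case (a), the triangle inequality, Lemma 1 with $y=0$, and (5) give $N_s(w)\le(1-m_s/4)N_{s-1}(w)+\|\xi_s\|$. Iterating proves (a).

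In case (b), (4) lets us apply Lemma 1 with $y=M_sw_{s-1}$ and $\varepsilon^2=\frac32\omega^2\|w_{s-1}\|^2_{A_s}$. With (5), this gives
$$N_s(f)^2\le(1-m_s/4)^2N_{s-1}(f)^2+\tfrac32\omega^2\|w_{s-1}\|^2_{A_s}.$$
Hence $N_t(f)^2\le\frac32\omega^2D_t(w)\le9\omega^2N_t(w)^2$. $\square$

### A.2 Proof of Theorem 1

Let $V_s=\|\Delta_s\|^4+\|e_s\|^2/\kappa^2$. We prove $V_s\le B_s^4$ for $s\le t$ by induction, starting from $V_0=0$.

Suppose this holds at $s-1$, and abbreviate $\Delta=\Delta_{s-1}$. Then $\kappa\|\Delta\|\le1$. Integrating Assumption 2 along the segment gives $\pm(\bar A_s-A_s)\preceq\omega A_s$, where $\omega=\kappa\|\Delta\|/2\le1/2$. Write $\|\Delta\|^2_{A_s}=\zeta\|\Delta\|^2$ with $\zeta\in[m_s,1]$. By (4), Lemma 1 applies with $C=A_s$ and $y=\mp(\bar A_s-A_s)\Delta$. It yields
$$\|(I-\bar A_s)\Delta\|^2\le(1-\tfrac34\zeta)\|\Delta\|^2,\qquad\|e_s\|^2\le(1-m_s)\|e_{s-1}\|^2+\tfrac14\kappa^2\zeta\|\Delta\|^4 .$$
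For $\zeta\in[0,1]$,
$$(1-\tfrac\zeta4)^4-(1-\tfrac34\zeta)^2-\tfrac\zeta4=\tfrac\zeta4-\tfrac{3\zeta^2}{16}-\tfrac{\zeta^3}{16}+\tfrac{\zeta^4}{256}\ge0.$$
Also $1-m_s\le(1-m_s/4)^4$. Therefore
$$\|(I-\bar A_s)\Delta\|^4+\|e_s\|^2/\kappa^2\le(1-m_s/4)^4V_{s-1}.$$
By (3) and the triangle inequality for the $\ell_4$ norm on $\mathbb R^2$,
$$V_s^{1/4}\le(1-m_s/4)V_{s-1}^{1/4}+\|\xi_s\|\le B_s.\qquad\square$$

### A.3 Proof of Theorem 2

Define the seminorm $|a|_X=\max_{k\ne i}|X_k^\top a|$. We have $\xi_s=c_sX_i$, where $c_s=\alpha_s\mathbf 1\{i\in S_s\}\phi'(Y_i,X_i^\top\theta_{s-1})$. Thus $B_t=R\sum_{s\le t}\Pi_{t,s}|c_s|$. Let
$$\Phi_{t,s}=(I-A'_t)\cdots(I-A'_{s+1}),\qquad\Phi_{t,t}=I,$$
$$\Gamma_r[a]=\alpha_r\sum_{k\in S_r\setminus i}\phi'''(Y_k,X_k^\top u_{r-1})(X_k^\top a)X_kX_k^\top.$$
Neither object depends on $Z_i$. The trilinear form $a_1^\top\Gamma_r[a_2]a_3$ is symmetric, and Assumption 3 gives
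$$\pm\Gamma_r[a]\preceq|a|_XA'_r.\tag{6}$$

**Step 1: the event $\mathcal E$.** Fix $1\le s,s'<t\le T$. For $\max(s,s')<r\le t$, put
$$U^1_r=\frac{\Phi_{t,r}^\top}{\Pi_{t,r}^2},\qquad U^2_r=\frac{\Phi_{r-1,s}}{\Pi_{r-1,s}},\qquad U^3_r=\frac{\Phi_{r-1,s'}}{\Pi_{r-1,s'}}.$$
With $r$ ranging over these values, define the cubic form and the set
$$P_{t,s,s'}(x)=\sum_r(1-m_r/4)^{-2}\,(U^1_rx)^\top\Gamma_r[U^2_rx]\,U^3_rx,$$
$$\Omega=\{x:\|x\|\le R,\ \ |U^2_rx|_X\le\sigma_*R\text{ and }|U^3_rx|_X\le\sigma_*R\text{ for all }r\}.$$
The set $\Omega$ is compact, convex and symmetric. Let $J$ be the Lipschitz constant of $P_{t,s,s'}$ on $\Omega$, and set
$$G(x)=\min_{y\in\Omega}\{P_{t,s,s'}(y)+J\|x-y\|\},\qquad\bar P_{t,s,s'}(x)=\tfrac12(G(x)-G(-x)).$$
Then $\bar P_{t,s,s'}$ is odd and $J$-Lipschitz, and it equals $P_{t,s,s'}$ on $\Omega$.

For each $i$, consider the following odd functions of $x$, none of which depends on $Z_i$:

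- (E1) $X_k^\top\Phi_{t,s}x$, for $k\ne i$ and $1\le s\le t\le T$;
- (E2) $u_t^\top x$, for $0\le t<T$;
- (E3) $\bar P_{t,s,s'}(x)$, for $1\le s,s'<t\le T$.

Let $\mathcal E$ be the event that $|\psi(X_i)|\le\sigma_*\operatorname{Lip}(\psi)$ for every $i$ and every $\psi$ in its list. There are at most $3n^2T^3$ functions in total. Conditioning on the other observations, Assumption 4 and a union bound give $\mathbb P(\mathcal E)\ge1-\delta$.

From now on we work on $\mathcal E\cap\mathcal D$, where $0\preceq H_r(a)\preceq I$ for all $a$. Fix $i,t$ with $\rho:=\sigma_*b(1+3Rb)\le2/5$.

**Step 2: deleting point $i$ changes every other fitted value by at most $\rho$.** We linearize around the leave-one-out run. Let
$$w_0=0,\qquad w_s=(I-A'_s)w_{s-1}+\xi_s=\sum_{r\le s}c_r\Phi_{s,r}X_i,\qquad f_s=\Delta_s-w_s.$$
We prove by induction that, for $s\le t$,
$$|w_s|_X\le\sigma_*b,\qquad N_s(f)\le3\sigma_*b^2.\tag{7}$$
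Since $|f_s|_X\le R\|f_s\|$, (7) implies $|w_s|_X+|f_s|_X\le\rho$.

The case $s=0$ is trivial. Assume (7) for all indices below $s$. For $r\le s$, the triangle with vertices $u_{r-1}$, $y_{r-1}:=u_{r-1}-w_{r-1}$ and $\theta_{r-1}$ has $|\cdot|_X$-diameter at most $\rho$.

Assumption 3 implies $\phi''(y,z+d)\le e^{|d|}\phi''(y,z)$, and $e^{2/5}<3/2$. So for $a$ in the triangle and $k\ne i$, the value $\phi''(Y_k,X_k^\top a)$ is within a factor $3/2$ of its value at $\theta_{r-1}$. Using also $|\phi'''|\le\phi''$ and the mean value theorem, for $a,a'$ in the triangle we get
$$\tfrac23A_r\preceq H_r(a)\preceq\tfrac32A_r,\qquad\pm(H_r(a)-H_r(a'))\preceq\tfrac32|a-a'|_XA_r.\tag{8}$$
In particular $\|\Phi_{s,r}\|\le\Pi_{s,r}$. By (E1),
$$|w_s|_X\le\sum_{r\le s}|c_r|\,\sigma_*R\,\Pi_{s,r}=\sigma_*B_s\le\sigma_*b.$$
The dependence of $c_r$ on $Z_i$ does no harm here, because (E1) bounds each term separately.

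Next, split the gradient difference between $\theta_{r-1}$ and $u_{r-1}$ at $y_{r-1}$. This gives
$$f_r=\big(I-H_r[\theta_{r-1},y_{r-1}]\big)f_{r-1}+\big(A'_r-H_r[y_{r-1},u_{r-1}]\big)w_{r-1}.$$
By (8), Lemma 2(a) gives $N_s(w)\le b$, and Lemma 2(b) applies to $f$ with $\omega=\sigma_*b$. So $N_s(f)\le3\sigma_*b^2$. This completes the induction, and (8) holds for all $r\le t$.

**Step 3: the approximation error.** By (8), $\pm(\bar A_r-A_r)\preceq\rho A_r$. Applying Lemma 2 to (3), and recalling (7), we obtain
$$N_t(\Delta)\le b,\qquad N_t(e)\le3\rho b,\qquad N_t(f)\le3\rho b.\tag{9}$$
The middle inequality proves the first claim.

**Step 4: the leading term of the error.** For $\zeta\in[0,1]$, Taylor's theorem and $|\phi''''|\le\phi''$ give
$$\pm\big(H_r(u_{r-1}-\zeta\Delta_{r-1})-A'_r+\zeta\Gamma_r[\Delta_{r-1}]\big)\preceq\tfrac34\zeta^2\rho^2A_r.$$
Averaging over $\zeta$ and subtracting the case $\zeta=1$ yields
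$$\bar A_r-A_r=\tfrac12\Gamma_r[\Delta_{r-1}]+M_r,\qquad\pm M_r\preceq\rho^2A_r.$$
Define $\hat e_0=0$ and $\hat e_r=(I-A'_r)\hat e_{r-1}+\frac12\Gamma_r[w_{r-1}]w_{r-1}$. By (3) and the symmetry of $\Gamma_r$, the difference $d=e-\hat e$ satisfies
$$d_r=(I-A'_r)d_{r-1}+(A'_r-A_r)e_{r-1}+M_r\Delta_{r-1}+\tfrac12\Gamma_r[\Delta_{r-1}+w_{r-1}]f_{r-1}.$$
By linearity, $d$ is a sum of three sequences of the form in Lemma 2(b), driven by $e$, $\Delta$ and $f$. By (6) and (8), the respective values of $\omega$ are $\frac32\rho$, $\rho^2$ and $\frac32\rho$. With (9),
$$\|e_t-\hat e_t\|\le3\big(\tfrac92+1+\tfrac92\big)\rho^2b=30\rho^2b.\tag{10}$$

**Step 5: the leading term is nearly orthogonal to $X_i$.** Unroll the recursions for $\hat e$ and $w$, and use
$$\Pi_{t,r}^2\Pi_{r-1,s}\Pi_{r-1,s'}=\Pi_{t,s}\Pi_{t,s'}(1-m_r/4)^{-2}.$$
This gives
$$X_i^\top\hat e_t=\frac12\sum_{s,s'<t}c_sc_{s'}\Pi_{t,s}\Pi_{t,s'}P_{t,s,s'}(X_i).\tag{11}$$

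We now bound the constant $J$ of Step 1. Each eigenvalue $\zeta$ of $A'_r$ lies in $[\frac23m_r,1]$. Hence $(1-m_r/4)^2\ge1-\frac34\zeta$, and so $0\le(1-\zeta)/(1-m_r/4)^2\le1-\zeta/4$. It follows that
$$(1-m_r/4)^{-4}\|(I-A'_r)a\|^2\le\|a\|^2-\tfrac14\|a\|^2_{A'_r}.$$
The matrices of Step 1 obey
$$U^1_{r-1}=(1-m_r/4)^{-2}(I-A'_r)U^1_r,\qquad U^j_{r+1}=(1-m_r/4)^{-1}(I-A'_r)U^j_r\quad(j=2,3).$$
These recursions start from $U^1_t=U^2_{s+1}=U^3_{s'+1}=I$. Telescoping gives, for $j=1,2,3$,
$$\|U^j_r\|\le1,\qquad\sum_r\|U^j_ra\|^2_{A'_r}\le4\|a\|^2.\tag{12}$$

The derivative of $P_{t,s,s'}$ at $x\in\Omega$ in a unit direction consists of three sums over $r$. In each sum, at least one argument of the trilinear form is $U^2_rx$ or $U^3_rx$, and so has $|\cdot|_X\le\sigma_*R$. Apply (6) and (4) with that argument, then Cauchy–Schwarz in $r$ and (12) to the other two. Each sum is at most $\frac{16}9\cdot\sigma_*R\cdot2\cdot2R$ in absolute value. Since $\Omega$ is convex, $J\le22\sigma_*R^2$.

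By (E1) and (12), $X_i\in\Omega$. So (E3) gives $|P_{t,s,s'}(X_i)|\le22\sigma_*^2R^2$, and (11) gives $|X_i^\top\hat e_t|\le11\sigma_*^2b^2\le11\rho^2$. Together with (10),
$$|X_i^\top e_t|\le11\rho^2+30R\rho^2b\le11\rho^2(1+3Rb).$$
This is the second claim. $\square$

### A.4 Proofs of Corollary 1 and Proposition 1

We use the following bounds (Davidson and Szarek, 2001). The largest singular value of an $n\times p$ standard Gaussian matrix exceeds $\sqrt n+\sqrt p+s$ with probability at most $e^{-s^2/2}$. The smallest falls below $|\sqrt p-\sqrt n|-s$ with probability at most $e^{-s^2/2}$.

*Proof of Corollary 1.* Take $R=3\sqrt p$, $\sigma=1$, $\delta=1/n$ and $m_t=n\alpha_t\lambda_0$. Gaussian concentration gives $\mathbb P(\max_j\|X_j\|>R)\le ne^{-2p}\le1/n$. The step size condition in $\mathcal D$ fails with probability at most $e^{-n/2}\le1/n$. By (2), $b_{i,t}\le3\sqrt p\,\tau_t/n$, and $\sigma_*^2\le CL$. Now apply Theorem 2, noting that $|\phi'|\le1$ implies $\mathrm{Err}^{(t)}_{\rm CV}\le\max_i|X_i^\top(\tilde\theta^{(t)}_{-i}-\hat\theta^{(t)}_{-i})|$. $\square$

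*Proof of Proposition 1.* Let $\varphi(z)=\log(1+e^{-z})$ and $\phi(y,z)=\varphi(yz+2)$. Take $X_j\sim N(0,I_p)$, $Y_j=\operatorname{sign}(X_{j1})$, $\lambda=0$, $\theta_0=0$ and $\alpha_t=\alpha=1/(n\log n)$, which is admissible for large $n$. Write $x_j=Y_jX_j$. Then
$$\theta_1=\alpha|\varphi'(2)|\sum_jx_j,\qquad\Delta_1=-\alpha|\varphi'(2)|x_i,\qquad e_1=0.$$

With probability tending to one, $\|x_k\|\le3\sqrt n$ and $\|\sum_{j\ne k}x_j\|\le4n$ for all $k$. By independence and a union bound, we may also assume $|x_k^\top\sum_{j\ne k}x_j|\le8n\sqrt{\log n}$ for all $k$. For large $n$, all $|x_k^\top\theta_1|$ and $|x_k^\top u_1|$ are then at most 1.

By (3) and Taylor's theorem,
$$e_2=\frac\alpha2\sum_{k\ne i}\varphi'''(z_k)(x_k^\top\Delta_1)^2x_k$$
for some $z_k\in[1,3]$. On this interval $\varphi'''$ is negative and bounded away from zero. The first coordinate of $x_k$ is $|X_{k1}|$, so the terms do not cancel in that coordinate. Hence
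$$\mathrm{Err}^{(2)}_{\rm approx}\ge\frac{c\alpha^3}n\sum_i\sum_{k\ne i}|X_{k1}|(X_k^\top X_i)^2.$$
Each summand has mean $\asymp p$ and second moment $O(p^2)$, and summands with disjoint indices are independent. By Chebyshev's inequality, the double sum is $\gtrsim n^2p$ with probability tending to one. $\square$

### A.5 Proof of Theorem 3

Let $x_j=Y_jX_j$, $\varphi(z)=\log(1+e^{-z})$, $\chi=-\varphi'$ and $\Lambda=\log(eT)$. The function $\chi$ is decreasing, and
$$0\le\chi\le\min(1,e^{-z}),\qquad\varphi''\le\min(\chi,\tfrac14),\qquad\varphi\le e^{-z}.$$
Put $\beta_j=\sum_{s\le T}\alpha_s\mathbf 1\{j\in S_s\}\chi(x_j^\top\theta_{s-1})$. Then $\theta_T=\sum_j\beta_jx_j$ and $b_{i,T}=R\beta_i$. Also $\xi_s=-|c_s|x_i$ and $\sum_s|c_s|=\beta_i$. We may assume $\beta_i\|x_i\|^2\ge1$, since otherwise the bound on $b_{i,T}$ is immediate.

**Step 1: the total weight.** Let $G_s=g(\mathcal Z_{S_s};\cdot)$ and $\theta^\circ=(\Lambda/\mu)\bar\theta$. The function $G_s$ is convex and nonnegative, with a $(1/\alpha_s)$-Lipschitz gradient. So $\alpha_s\|\nabla G_s\|^2\le2G_s$. Expanding the square and using convexity,
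$$\|\theta_s-\theta^\circ\|^2\le\|\theta_{s-1}-\theta^\circ\|^2+2\alpha_sG_s(\theta^\circ).$$
On $\mathcal D$ we have $\alpha_s|S_s|\mu^2\le1$, so $\alpha_sG_s(\theta^\circ)\le e^{-\Lambda}/\mu^2$. Summing gives $\|\theta_s-\theta^\circ\|^2\le(\Lambda^2+1)/\mu^2$ for $s\le T$. Therefore
$$\|\theta_s\|\le\frac{3\Lambda}\mu,\qquad\sum_j\beta_j\le\frac{\bar\theta^\top\theta_T}\mu\le\frac{3\Lambda}{\mu^2}.\tag{13}$$
The same argument gives both bounds for the leave-one-out run and its weights.

**Step 2: an upper bound on the displacement.** Let
$$W=\|\Delta_T\|^2+\sum_{s\le T}\|\Delta_{s-1}\|^2_{\bar A_s}.$$
Since $0\preceq\bar A_s\preceq I/4$, (3) gives
$$\|\Delta_s\|^2\le\|\Delta_{s-1}\|^2-\|\Delta_{s-1}\|^2_{\bar A_s}+2\xi_s^\top\Delta_{s-1}+2\|\xi_s\|^2.$$
If $i\in S_s$, then $\alpha_s\|x_i\|^2\le1$. Hence $\|\xi_s\|^2\le|c_s|$.

With $z_s=x_i^\top\theta_{s-1}$, we have $\xi_s^\top\Delta_{s-1}=|c_s|(z_s-x_i^\top u_{s-1})$. By (E2) and (13), $|x_i^\top u_{s-1}|\le3\sigma_*\Lambda/\mu$. Since $\chi(z)(z-\Lambda)\le e^{-\Lambda}$ for all $z$,
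$$\sum_s|c_s|(z_s-\Lambda)\le Te^{-\Lambda}/\|x_i\|^2\le\beta_i.$$
Summing over $s$, we obtain
$$W\le2\beta_i(\Lambda+2+3\sigma_*\Lambda/\mu)\le6\Lambda(1+\sigma_*/\mu)\beta_i.\tag{14}$$

**Step 3: a lower bound on the displacement.** Summing (3) gives $-\beta_ix_i=\Delta_T+\sum_s\bar A_s\Delta_{s-1}$. Take the inner product with $x_i$ and apply Cauchy–Schwarz:
$$\beta_i^2\|x_i\|^4\le\Big(\|x_i\|^2+\sum_s\|x_i\|^2_{\bar A_s}\Big)W.$$
On the interval between $x_k^\top\theta_{s-1}$ and $x_k^\top u_{s-1}$, monotonicity of $\chi$ gives $\varphi''\le\chi(x_k^\top\theta_{s-1})+\chi(x_k^\top u_{s-1})$. Also, (E1) for the index $k$, with $\Phi=I$, gives $|x_k^\top x_i|\le\sigma_*\|x_i\|$ for $k\ne i$. By (13) for both runs,
$$\sum_s\|x_i\|^2_{\bar A_s}\le6\Lambda\sigma_*^2\|x_i\|^2/\mu^2.$$
Combining the last two displays with (14) gives $\beta_i\|x_i\|^2\le36\Lambda^2(1+\sigma_*/\mu)^3$. This is the first claim.

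**Step 4: the CV error.** Under the additional hypotheses, $\sigma_*\lesssim L^{1/2}$, $Rb\lesssim L^{7/2}$ and $b\lesssim L^{7/2}/\sqrt p$. Then $\rho^2\lesssim L^{15}/p$, so Theorem 2 applies when $c$ is small. It gives $\mathrm{Err}^{(t)}_{\rm CV}\lesssim L^{37/2}/p\lesssim L^{19}/p$ for all $t\le T$. $\square$

### A.6 Proof of Theorem 4

**Step 1: the upper bound.** Let $\nu=\eta_i/(n\lambda_0)$. Given the past, $\bar A_t$ depends only on $S_t\setminus i$, and $\xi_t$ depends only on whether $i\in S_t$. They are therefore conditionally independent. Writing $\mathbb E_t$ for expectation given the past, Assumption 5 and Jensen's inequality give
$$\mathbb E_t\|(I-\bar A_t)\Delta_{t-1}\|^2\le(1-m_t)^2\|\Delta_{t-1}\|^2,\qquad\mathbb E_t\|\xi_t\|\le m_t\nu,\qquad\mathbb E_t\|\xi_t\|^2\le m_t\nu\alpha_t\eta_i.$$
By (3) and induction, $\mathbb E\|\Delta_t\|\le\nu$. Squaring (3) and using conditional independence,
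$$\mathbb E\|\Delta_t\|^2\le(1-m_t)\mathbb E\|\Delta_{t-1}\|^2+m_t(2\nu^2+\nu\eta_i\alpha_t).$$
Thus $\mathbb E\|\Delta_t\|^2\le2\nu^2+\nu\eta_i\alpha'_t$. The second recursion in (3), with Assumption 5, gives
$$\mathbb E\|e_t\|\le(1-m_t)\mathbb E\|e_{t-1}\|+m_t\frac\gamma{2\lambda_0}\mathbb E\|\Delta_{t-1}\|^2.$$
By induction, $\mathbb E\|e_t\|\le\frac\gamma{2\lambda_0}(2\nu^2+\nu\eta_i\bar\alpha_t)$, as claimed.

**Step 2: the lower bound.** Take $p=1$, $\theta_0=0$ and $\ell(Z_j;\theta)=-Z_j\theta$, with $Z_1=1$ and $Z_j=0$ otherwise. Let $\pi'(0)=0$ and
$$\pi''(\theta)=K\big(1+\min\{\max(\theta,0),1\}\big).$$
With $m=\alpha K\le1/2$, Assumption 5 holds with $\lambda_0=\gamma=\eta_i=1$.

Take $i=1$ and write $I_t=\mathbf 1\{1\in S_t\}$. Then $u_t=0$ for all $t$. By induction, $\theta_t\in[0,1]$, $e_t\ge0$, and
$$\theta_t=(1-m-\tfrac m2\theta_{t-1})\theta_{t-1}+\alpha I_t,\qquad e_t=(1-m-m\theta_{t-1})e_{t-1}+\tfrac m2\theta_{t-1}^2.$$
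Hence $e_t\ge(1-2m)e_{t-1}+\frac m2\theta^2_{t-1}$, which implies $\liminf_t\mathbb Ee_t\ge\frac14\liminf_t\mathbb E\theta_t^2$.

Similarly, $\theta_t\ge\alpha\sum_{s\le t}(1-2m)^{t-s}I_s$. The mean of the right side tends to $1/(2n)$, and its variance tends to
$$\frac{\alpha^2\frac Kn(1-\frac Kn)}{1-(1-2m)^2}\ge\Big(1-\frac Kn\Big)\frac\alpha{4n}.$$
Adding the squared mean to the variance gives the stated lower bound. $\square$
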